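# Plain Averaging Under Arbitrary Model Poisoning: A Sharp Partial-Sharing Threshold for Online Federated Regression in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—One malicious client can set an average to any value, so Byzantine-resilient federated learning normally replaces averaging by a robust server rule. We keep the averaging server and determine what the honest clients can achieve by themselves when each uploads a random, server-assigned part of the model. The attackers may send any values and know everything except the future. The answer depends on the probability $q$ that no attacker is assigned a given entry.

We study Gaussian linear regression in dimension $D$ with $K$ clients, a small Byzantine fraction $\alpha$, noise variance $\sigma^2$, and $N$ iterations. We assume that $N$ exceeds a polynomial in $K$, $D$ and $1/q$, and that $D$ and the mean number of attackers per iteration are large compared with $\ln N$. If $q$ exceeds $1/2$ by a fixed margin, the minimax mean square error of a client has order $\sigma^2(D/K+\alpha^2)/N$, as it does with a trusted server holding all raw data. If $q$ is below $1/2$ by a fixed margin, the order is $\sigma^2(D/K+\ln(1/q))/N$. When the logarithm is large and dominant, its sharp constant is $2$. Under full sharing, no client algorithm improves on the order of learning alone. For fixed $q<1/2$, a broadcast global model and $\alpha\ge K^{-1/2}$, the network-wide average error is $\sigma^2(D/K+\alpha)/N$ up to logarithms. The optimal schemes use coded, high-precision entries and include exponential-time steps. A simple median rule gives a weaker guarantee at low cost.

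**Index Terms**—Online federated learning, partial sharing, model poisoning, minimax estimation, list decoding.

## I. Introduction

In federated learning (FL), clients train a common model by exchanging parameters with a server that averages them. Partial-sharing online FL (PSO-Fed) lowers the communication load by exchanging only $M$ of the $D$ model entries at a time [2].

Lari, Arablouei, Gogineni and Werner [1] observed that partial sharing also weakens model-poisoning attacks, although the server has no defense. They calculated the steady-state error of PSO-Fed when Byzantine clients add independent zero-mean noise to their uploads. The training analysis in the later work [3] uses the same attack model. These errors grow without bound with the attack power, so the results leave open whether partial sharing protects against a deliberate attacker.

Established theory suggests that it does not. A single Byzantine client controls the output of any linear aggregation rule [4]. Methods with statistical guarantees therefore use a server that inspects individual updates [5], [6], also under compression [7] and client sampling [8], or one that robustly combines several group averages [10], [11]. When the server sees individual messages, limiting communication can strengthen the attacker [9]. Client-side defenses have been proposed [12], but we know of no characterization of what they can achieve.

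In this paper, we fix an averaging server and optimize over all client algorithms against all attacks. Let $q$ be the probability that no Byzantine client is assigned a given entry in a given iteration. Our contributions are as follows.

- For any $q>0$, we show that clients can use the averaging server, over sufficiently many iterations, to exchange their individual messages. Each obtains a list of about $1/q$ candidate tables. In one of them, the number of wrong rows is proportional to the number of attackers. For $q$ above $1/2$ by a margin, one table suffices and is computed in polynomial time (Theorem 1).
- When the dimension and the number of attackers per iteration are large, we construct an attack that makes nearly $1/q$ populations indistinguishable (Theorem 2).
- For Gaussian regression, under conditions (4) and (5) below, we determine the minimax error of an honest client. It has a sharp threshold at $q=1/2$ (Theorem 3).
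- For fixed $q<1/2$, with broadcast, at least $\sqrt K$ attackers and a longer horizon, we determine the network-wide average error up to logarithms. Its attack term rises only from $\alpha^2$ to $\alpha$, although most entries are poisoned (Theorem 4).

Several tools are borrowed. We use power-sum codes for the adder channel [15] and the cancellation idea of Boyer–Moore voting [16]. The attack in Theorem 2 is a symmetrization argument of the kind used for list decoding on arbitrarily varying channels [14]. Resolving a list with trusted data is the semi-verified approach of [13].

Section II states the model, and Section III contains the analysis. Section IV works through an example. Section V discusses the limitations, and Section VI concludes.

## II. Problem Formulation

### A. System Model

There are $K$ clients. At iteration $n=1,\dots,N$, each honest client $k$ observes
$$y_{k,n}=\mathbf w^\top\mathbf x_{k,n}+\nu_{k,n},\qquad \mathbf w\in\mathbb R^D,\quad \|\mathbf w\|\le1 .$$

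**A1:** The inputs $\mathbf x_{k,n}\sim\mathcal N(\mathbf 0,\mathbf R_k)$ and noises $\nu_{k,n}\sim\mathcal N(0,\sigma_k^2)$ are all independent, with $\mathbf R_k\succeq\mathbf I$ and $\sigma_k\le\sigma\le1$. Client $k$ knows its index, $\sigma_k$ and the system parameters, but not $\mathbf R_k$.

### B. Partial Sharing With an Averaging Server

**A2:** In each iteration, the server selects $S$ clients uniformly at random. It assigns each of them a uniformly random download mask and upload mask, each containing $M$ of the $D$ entries. All draws are independent.

A selected client first downloads its assigned entries of the global model $\mathbf w_n$. It then uploads one real number for each entry of its upload mask. The server sets
$$w_{n+1}[j]=\text{the average of the values received for entry } j. \tag{1}$$
If no value arrives, the entry is kept and marked as stale. Downloads show this mark but reveal nothing else about the contributors.

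We write $p_e=M/D$ and $p=p_eS/K$. Thus $p$ is the probability that a given client is assigned a given entry. We say that the model is *broadcast* if every client sees all of $\mathbf w_n$ in every iteration.

A client algorithm may choose its uploads and its final estimate $\hat{\mathbf w}_k$ as any randomized functions of what the client has seen. The server of [1] is normalized differently from (1), and Remark 1 covers it.

### C. Model-Poisoning Attacks

**A3:** An unknown set of at most $B\ge1$ clients, fixed before the start, is Byzantine. These clients may send any values, or nothing, for the entries assigned to them. They know $\mathbf w$, the algorithm, and all past and current data, masks and messages. They do not know future random draws.

Let $\alpha=B/K$. We consider the worst-client and network-wide errors
$$\mathcal E_{\max}=\inf\,\sup\,\max_{k\text{ honest}}\mathbb E\|\hat{\mathbf w}_k-\mathbf w\|^2,\qquad \mathcal E_{\rm avg}=\inf\,\sup\,\frac1K\sum_{k\text{ honest}}\mathbb E\|\hat{\mathbf w}_k-\mathbf w\|^2 .$$
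The infima are over client algorithms, and the suprema are over everything allowed by A1 and A3. Clearly $\mathcal E_{\rm avg}\le\mathcal E_{\max}$. When proving upper bounds, we count some honest clients as Byzantine if necessary, so that there are exactly $B$. The guarantees still apply to every client that follows the algorithm.

A *slot* is a pair $(n,j)$. Its *contributors* are the clients assigned to upload entry $j$ in iteration $n$. A slot is *clean* if no contributor is Byzantine, and *dirty* otherwise. Let $\psi(a)$ be the probability that the contributors avoid a fixed set of $a$ clients, and put
$$q=\psi(B),\qquad \lambda=\ln(1/q).$$
The contributor indicators are negatively associated, so they obey Chernoff bounds [17] and
$$\psi(a+b)\le\psi(a)\psi(b). \tag{2}$$
If $b$ attackers are selected, a slot is clean with probability $(1-p_e)^b$. Jensen's inequality and (2) therefore give
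$$(1-p_e)^{\alpha S}\le q\le e^{-pB}. \tag{3}$$

## III. Performance Analysis

We fix a margin $\eta\in(0,1/4)$. Constants $c,C,C_0,\dots$ are positive and depend only on $\eta$. We assume $N\ge D$ and write
$$\ell=\ln(NK/\sigma),\qquad \delta=e^{-3\ell},\qquad \tau^2=\sigma^2/N .$$

### A. Exchanging Messages Through the Server

A *table* assigns one message to each of the $K$ clients. A row is *wrong* if it belongs to a Byzantine client or differs from that client's message.

**Theorem 1.** *Let $q>0$ and $T=\lceil C_0\ell(1+\lambda)/(pq)^2\rceil\le N$. Let each honest client hold a message in $\mathbb F_Q^D$, where $Q>2ND$ is prime. There is a protocol of $T$ iterations after which, with probability at least $1-\delta$, every honest client holds a list of*
$$L=\lfloor(1+\eta)/q\rfloor$$
*tables, one of which has at most $f=C_0B$ wrong rows.*

*The uploads are integers of $O((pK+\ell)\ln(KQ))$ bits. If $q\ge1/2+\eta$, then $L=1$ and decoding takes time polynomial in $K$, $N$ and $Q$. With broadcast, all honest clients hold the same list.*

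*Proof.* Regard the message of client $k$ as a polynomial $g_k$ of degree less than $D$. Each slot will have a public evaluation point $z\in\mathbb F_Q$.

Let $m=\min\{K,\lceil6pK+\log_2(2ND/\delta)\rceil\}$. By the Chernoff bound, with probability at least $1-\delta/2$ no slot has more than $m$ contributors. Appendix A assigns an integer word to every pair (client, symbol), so that any nonempty set of at most $m$ words can be recovered from its average. Client $k$ uploads the word of $(k,g_k(z))$.

An observer reads each downloaded slot as a set of pairs with distinct client indices. A stale or invalid value is read as the empty set. A clean slot is then read correctly.

The observer uses only slots of odd iterations, which it downloads in the following even iterations. Hence, whether a slot is observed is independent of its contributors, and different odd iterations are independent. All probabilistic events below concern only schedules and masks, so they hold for all attacks at once.

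*Case 1: $q\ge1/2+\eta$.* Use $z=j$ in the first half of the iterations and $z=D+j$ in the second half. Fix an observer and one of these $2D$ points. Let $n_1$ be the number of observed dirty slots with that point.

While two slots give different symbols for the same client, delete both. Two clean slots never conflict, so at most $n_1$ clean slots are deleted. The remaining slots are consistent, and they give the correct symbol for every client that appears in a remaining clean slot.

Choose an integer $r=r(\eta)$ with $\sum_{i=1}^r(1/2+\eta)^i\ge1+\eta$. For a set $F$ of $rB$ honest clients, let $n_F$ count the observed clean slots that meet $F$. If every symbol in $F$ is wrong or missing, then all these slots were deleted, so $n_F\le n_1$. By (2), however, a slot is clean and meets $F$ with probability at least
$$q(1-q^r)=(1-q)\sum_{i=1}^rq^i\ge(1+\eta)(1-q).$$
By (3), $pB\le\ln2$ and $1-q\ge pB/2$. The Chernoff bound gives
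$$\Pr(n_F\le n_1)\le2e^{-cTp(1-q)}\le 2e^{-cC_0B\ell/2}.$$
For large $C_0$, this survives a union bound over the at most $K^{rB}$ sets, the $2D$ points and the observers.

Thus each point has fewer than $rB$ bad honest symbols. At most $4rB$ honest rows have more than $D/2$ bad symbols. The Reed–Solomon code of length $2D$ and dimension $D$ has distance $D+1$, so standard decoding recovers all other honest rows in polynomial time.

*Case 2: $q<1/2+\eta$.* Give every slot its own evaluation point. A table *explains* a slot if it agrees with every pair read there. The observer repeats the following step $L$ times: choose a table that explains the most remaining slots, and remove those slots.

Let $\bar n\ge pDT/3$ be the expected number of observed slots. Let $n_0$ and $n_1$ be the numbers of observed clean and dirty slots. Put $\kappa=\eta q^2/32$. Since $q\le3/4$, there is $r=r(\eta)$ with $q^{r+1}\le\kappa/2$. With probability at least $1-\delta/2$, for every observer:

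- $n_0\ge(1-\eta/8)q\bar n$ and $n_1\le(1-q+\eta/8)\bar n$;
- every set $F$ of $rB$ honest clients is avoided by at most $\kappa\bar n$ observed clean slots.

Indeed, by (2) the last count has mean at most $\kappa\bar n/2$. Each count is a sum of independent variables in $[0,M]$. Each Chernoff exponent is therefore at least $cq^2\bar n/M\ge cq^2pT/3\ge cC_0B\ell/3$, where we used $\lambda\ge pB$. This pays for the union bound. The same estimate gives $rBD\le\kappa\bar n$.

Suppose that a table is wrong on such a set $F$. Distinct polynomials agree at fewer than $D$ points, so the table explains at most $rBD$ clean slots that meet $F$. It explains at most $2\kappa\bar n$ clean slots in total.

Suppose that all $L$ chosen tables are of this kind. A table with all honest rows correct explains every clean slot. By the greedy choice, the $i$th table explains at least $n_0-2i\kappa\bar n$ previously unexplained dirty slots. Since $1+\eta-q<Lq\le5/4$,
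$$n_1\ge Ln_0-2L^2\kappa\bar n\ge\Big(1-q+\eta-\frac\eta4-\frac\eta8\Big)\bar n .$$
This contradicts the bound on $n_1$. Some chosen table therefore has at most $(r+1)B$ wrong rows.

With broadcast, the same estimates hold with download probability one and $D$ observed slots per iteration. A fixed tie-breaking rule makes the lists equal. ∎

### B. An Attack Against Every Client Algorithm

In lower bounds, we take $\mathbf R_k=\mathbf I$ and $\sigma_k=\sigma$, and we allow broadcast.

**Theorem 2.** *Let $\gamma\in(0,1/2)$, and let the integer $L\ge2$ satisfy $Lq^{1-2\gamma}\le1-\gamma$. Let $\mathcal A$ be a set of at least $(1-\gamma)B$ Byzantine clients. Let $\mathcal V$ be a disjoint set of clients that follow the algorithm on any data independent of everything else. All remaining clients are honest.*

*For any parameters $\mathbf w^{(1)},\dots,\mathbf w^{(L)}$, there are attacks by $\mathcal A$, one for each parameter, with the following property. On an event $\mathcal G$, the global models and the outputs of $\mathcal V$ are a fixed function of the data of $\mathcal V$ and of independent auxiliary randomness. Neither the function nor the law of that randomness depends on which parameter is true. The event depends only on the auxiliary randomness, and*
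$$\Pr(\mathcal G)\ge1-N\big(e^{-\gamma^2D/2}+e^{-\gamma^2\alpha S/4}\big).$$

*Proof.* In this proof, "clean" means that no contributor lies in $\mathcal A$.

We first couple $L$ copies of one iteration. They share the schedule, the download masks, and the upload masks outside $\mathcal A$. Draw the upload masks of $\mathcal A$ independently in each copy, and let $U_i$ be the set of clean entries in copy $i$.

If $\sum_i|U_i|\le D$, replace the $U_i$ by consecutive disjoint blocks, of the same sizes, of a uniformly random ordering of the entries. Then redraw the masks of $\mathcal A$ in each copy conditionally on its new clean set. Given the sizes, each $U_i$ is uniform both before and after the replacement. Each copy thus keeps the law in A2.

Except with probability $e^{-\gamma^2\alpha S/4}$, the number $b$ of selected members of $\mathcal A$ is at least $(1-2\gamma)\alpha S$. For such $b$, (3) gives
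$$\mathbb E\Big[\sum_i|U_i|\,\Big|\,b\Big]=LD(1-p_e)^b\le LDq^{1-2\gamma}\le(1-\gamma)D .$$
Before the replacement, the indicators of $j\in U_i$ are negatively associated given the schedule. Their sum exceeds $D$ with probability at most $e^{-\gamma^2D/2}$. Use this coupling independently in all iterations, and let $\mathcal G$ be the event that no slot is clean in two copies.

Suppose that $\mathbf w^{(i)}$ is true. The attackers regard the real masks as copy $i$ and sample the other copies from their conditional law. They regard the real clients outside $\mathcal A\cup\mathcal V$ as population $i$. For each $i'\ne i$, they simulate another population of these clients, with independent data from $\mathbf w^{(i')}$ and with the real downloads.

If a slot has no contributor outside $\mathcal A$, they stay silent. Otherwise, let $i'$ be the copy in which it is clean, with $i'=1$ if there is none. The *target* is the average produced by the contributors from population $i'$ and from $\mathcal V$.

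If $i'=i$, the attackers stay silent and the server outputs the target. If $i'\ne i$, then on $\mathcal G$ the real slot is dirty, and one attacker sets the average to the target. The targets are defined from the $L$ populations and the $L$ copies without reference to $i$, which proves the claim. ∎

### C. Mean Square Error

The upper bounds need a small Byzantine fraction and a long horizon:
$$\alpha\le\frac1C,\qquad q>0,\qquad N\ge C\Big(D+\frac{\ell(1+\lambda)}{p^2q^2}\Big). \tag{4}$$
The attack of Theorem 2 needs
$$\min\{D,\alpha S\}\ge C\ln N. \tag{5}$$

**Theorem 3.** *Under A1–A3, with or without broadcast, the following statements hold.*

1. *If (4) holds and $q\ge1/2+\eta$, then*
$$c\tau^2\Big(\frac DK+\alpha^2\Big)\le\mathcal E_{\rm avg}\le\mathcal E_{\max}\le C\tau^2\Big(\frac DK+\alpha^2\Big).$$
*The lower bound holds for every server and every amount of communication.*

2. *If (4) and (5) hold and $q\le1/2-\eta$, then*
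$$c\tau^2\Big(\frac DK+\ln\frac1q\Big)\le\mathcal E_{\max}\le C\tau^2\Big(\frac DK+\ln\frac1q\Big).$$

3. *If (4) and (5) hold and $\ln(1/q)\ge C(1+D/K)$, then*
$$(2-\eta)\,\tau^2\ln\frac1q\le\mathcal E_{\max}\le(2+\eta)\,\tau^2\ln\frac1q .$$

4. *If $NDq\le1/2$ and $N\ge C(D+\ell)$, then both errors have order $\tau^2D$, as for a client that learns alone. The condition on $q$ holds under full sharing whenever $\alpha S\ge\ln(2ND)$.*

*Proof of the upper bounds.* Let $\gamma=\gamma(\eta)$ be small. We use three facts proved in Appendix B.

- **F1.** From $h\ge C(D+\ell)$ fresh samples, a client can compute a vector that, except with probability $\delta$, equals a draw from $\mathcal N(\mathbf w,(1+\gamma)\sigma^2\mathbf I/h)$.
- **F2.** Let $\mathbf v_k\sim\mathcal N(\mathbf w,s^2\mathbf I)$ be independent and let $\varepsilon\le1/4$. There is a map from tables of vectors to estimates whose largest squared error, over all tables with all but $\varepsilon K$ rows within $\zeta$ of $\mathbf v_k$, has mean at most $C(s^2(D/K+\varepsilon^2)+\zeta^2)$.
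- **F3.** From candidates $\mathbf u_1,\dots,\mathbf u_L$ and an independent draw from $\mathcal N(\mathbf w,s^2\mathbf I)$, one can estimate $\mathbf w$ with mean square error at most $\min_i\|\mathbf u_i-\mathbf w\|^2+2s^2\ln L$.

All outputs are projected onto the unit ball. Hence $O(NK)$ failure events of probability $\delta$ cost only $O(\tau^2/K)$.

In the first $\lceil\gamma N\rceil$ iterations, each client computes an estimate by F1. It rounds the entries to a grid of step $\tau/\sqrt K$ in $[-2,2]$, a range that suffices except with probability $\delta$. The clients exchange these vectors by Theorem 1, which takes at most $\gamma N$ iterations by (4).

Each client applies F2 to each of its tables, with $\varepsilon=C_0\alpha$ and $\zeta=\tau\sqrt{D/K}$, and projects the results onto the unit ball. Its candidates satisfy
$$\mathbb E\min_i\|\mathbf u_i-\mathbf w\|^2\le C\tau^2(D/K+\alpha^2). \tag{6}$$
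By A3, its remaining samples are independent of these candidates. Applying F1 and F3 gives
$$\mathcal E_{\max}\le C\tau^2\Big(\frac DK+\alpha^2\Big)+\frac{2(1+\gamma)}{1-3\gamma}\,\tau^2\ln\Big\lfloor\frac{1+\eta}q\Big\rfloor . \tag{7}$$
The last term vanishes when $q\ge1/2+\eta$. This proves the upper bounds in parts 1–3. In part 4, F1 alone suffices.

*Proof of the lower bounds.* By Assouad's lemma [21], estimating $\mathbf w$ from $h\ge D$ samples has Bayes risk at least $c\sigma^2D/h$ under a hypercube prior in the unit ball. With silent attackers and $h=NK$, this gives the term $\tau^2D/K$. Appendix C gives the term $\tau^2\alpha^2$. Neither argument uses the server rule.

For part 4, with probability at least $1-NDq$ every slot is dirty. The attackers then set every entry to zero, and each client is left with its own $N$ samples. Under full sharing, (3) gives $q\le e^{-\alpha S}$.

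For parts 2 and 3, choose $\gamma$ so small that $L=\lfloor(1-\gamma)q^{2\gamma-1}\rfloor\ge2$. Apply Theorem 2 with $\mathcal V$ a single honest client. By (5), $\Pr(\mathcal G)\ge1-\gamma$. Conditioning on the auxiliary randomness shows that $\mathcal E_{\max}$ is at least $1-\gamma$ times the Bayes risk of one client with $N$ samples, under the uniform prior on any $L$ parameters.

By (4) and (5), $\ln L\le\ln N\le D/C$. Appendix C shows that this risk can be made at least $c\tau^2\ln L$, and at least $2(1-\gamma)^3\tau^2\ln L$ for large $L$. Since $\ln L\ge\max\{\ln2,(1-2\gamma)\lambda-2\}$, both bounds follow. ∎

### D. Network-Wide Average Error

The attack behind parts 2 and 3 targets one client. That client's messages must appear in the false populations, because it would otherwise recognize them as false. We now show that this deception cannot be sustained against many clients. If a false table copies many honest rows, the fresh data in those rows contradict it.

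**Theorem 4.** *Suppose that A1–A3 and (5) hold, that the model is broadcast, and that*
$$\eta\le q\le\tfrac12-\eta,\qquad K^{-1/2}\le\alpha\le1/C,\qquad N\ge C(D+\ell/p^2)/\alpha .$$
*Then*
$$c\tau^2\Big(\frac DK+\alpha\Big)\le\mathcal E_{\rm avg}\le C\tau^2\Big(\frac DK+\ell^2\alpha\Big).$$

*Proof.* The lower bound is proved in Appendix C. For the upper bound, we may assume $\ell^2\alpha\le1$, since otherwise (7) suffices. The list size $L$ of Theorem 1 is now bounded by a constant.

In the first half of the iterations, the clients obtain common candidates $\mathbf u_1,\dots,\mathbf u_L$ satisfying (6). Let $\mathbf u_*$ be the candidate nearest to $\mathbf w$, and put $\rho=\|\mathbf u_*-\mathbf w\|$. The second half is divided equally among the pairs of candidates.

*Step 1: Comparing two candidates.* Consider $\mathbf u_a$ and $\mathbf u_b$ at distance $\Delta\tau$. To *vote*, a client applies F1 to fresh samples. It records $+1$ if the result is nearer to $\mathbf u_a$, and $-1$ otherwise.

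If $\Delta^2<\ell^2\alpha$, no comparison is made. If $\Delta^2>C_1\ell$, each client votes once, privately, using all the allotted samples, and rejects the loser.

In the remaining range, the comparison is public. Put $d=\min\{\Delta^2,1\}$ and use $J=\lceil\Lambda^2/d\rceil$ rounds of equal length, where $\Lambda$ is fixed below. In the first half of round $s$, each client collects samples and votes. In the second half, the clients exchange their entire strings of $s$ votes by Theorem 1, over a sufficiently large field. This gives a common list $\mathcal L_s$. Rows that do not encode a vote string are replaced by a default string.

The estimate behind each vote has variance at most $CJ\tau^2$ per entry. If $\|\mathbf u_a-\mathbf w\|\le\Delta\tau/4$, then $\mathbf w$ is at least $\Delta\tau/4$ from the bisecting hyperplane. Every honest vote then has mean at least
$$c\min\{1,\Delta/\sqrt J\}\ge\beta:=c_1d/\Lambda ,$$
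where $c_1\le1$ does not depend on $\Lambda$. Take $\Lambda=2\ell/c_1$. Then $\beta J/2\ge\ell$ and $J\le C/\alpha$, so the rounds fit within the horizon. Put $\Gamma=8f+3\ell/\beta$. Since $\beta\ge c\ell\alpha$ and $1/\alpha\le B$, we have $\Gamma\le CB$.

Call a table $A\in\mathcal L_J$ *consistent* if, for every $1\le s<J$, its length-$s$ prefix differs in at most $2f$ rows from some member of $\mathcal L_s$. For two such tables, let $G_s(A,A')$ be the set of rows in which their length-$s$ prefixes agree. A consistent table $A$ *supports* $\mathbf u_a$ if
$$\sum_{k\in G_{s-1}(A,A')}A_{k,s}\ge\frac\beta2|G_{s-1}(A,A')|-\Gamma \tag{8}$$
for every consistent $A'$ and every $s\le J$. It supports $\mathbf u_b$ if the same holds with the votes negated. A client rejects a candidate if no supporting table has that client's true string in its row.

*Step 2: The good candidate is rarely rejected.* Suppose that $\mathbf u_a=\mathbf u_*$ and $\Delta\tau\ge4\rho$. Let $A^*\in\mathcal L_J$ have at most $f$ wrong rows. It is consistent, because every earlier list also contains a table with at most $f$ wrong rows.

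For $Z\in\mathcal L_{s-1}$, let $G(Z)$ be the set of honest clients whose rows in $Z$ are correct. For $s=1$, use the set of all honest clients. Each $G(Z)$ is determined before the samples of round $s$ arrive. By Hoeffding's inequality, except with probability $\delta$, the true votes in $G(Z)$ sum to at least
$$\beta|G(Z)|-\sqrt{6\ell|G(Z)|}\ge\frac\beta2|G(Z)|-\frac{3\ell}\beta .$$
Given a consistent $A'$, choose $Z$ within $2f$ rows of its prefix. Outside a set of $3f$ rows, $G_{s-1}(A^*,A')$ coincides with $G(Z)$ and the votes in $A^*$ are true. Thus (8) holds for $A^*$. Only the at most $f$ clients with wrong rows in $A^*$ can reject $\mathbf u_*$.

*Step 3: The other candidate is rarely retained.* In the same comparison, suppose that $A$ supports $\mathbf u_b$, and put $g_s=|G_s(A^*,A)|$. Adding the support inequalities for the two tables gives
$$2(g_{s-1}-g_s)\ge\sum_{k\in G_{s-1}(A^*,A)}(A^*_{k,s}-A_{k,s})\ge\beta g_{s-1}-2\Gamma .$$
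Therefore $g_s\le(1-\beta/2)g_{s-1}+\Gamma$, and
$$g_J\le Ke^{-\beta J/2}+2\Gamma/\beta\le CB\ell/d .$$
A client that retains $\mathbf u_b$ either lies in $G_J(A^*,A)$ for one of at most $L$ tables $A$, or has a wrong row in $A^*$. At most $CB\ell/d$ clients do so.

*Step 4: Selection.* Each client gives each candidate a penalty. The penalty is the largest distance to an opponent in a comparison in which the client rejected the candidate, or zero if there is none. The client outputs a candidate of least penalty.

For large $C_1$, all private votes between $\mathbf u_*$ and candidates at distance at least $4\rho$ are correct, except with probability $\delta$ each. Hence no client selects a candidate farther than $\max\{4\rho,\tau\sqrt{C_1\ell}\}$ from $\mathbf u_*$.

By Step 2, all but $Lf$ clients give $\mathbf u_*$ a penalty of at most $4\rho$. Such a client can select a candidate at distance $\Delta\tau>\max\{4\rho,\tau\ell\sqrt\alpha\}$ only if it retained that candidate against $\mathbf u_*$. By Step 3, each such candidate contributes at most
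$$\frac1K\cdot\frac{CB\ell}d\cdot4\Delta^2\tau^2\le C\ell^2\alpha\tau^2$$
to the average error. Nearer candidates contribute $O(\rho^2+\ell^2\alpha\tau^2)$. Taking expectations and using (6) completes the proof. ∎

*Remark 1:* The server of [1] adds to $w_n[j]$ the sum of the differences between the received values and $w_n[j]$, divided by $S$. Theorem 2 and all lower bounds hold for this rule. One attacker can still force any output, and sending $w_n[j]$ has the effect of silence. With broadcast, the upper bounds of Theorems 1, 3 and 4 also hold. A client uploads $w_n[j]$ plus its word, so the next increment reveals the sum of the words. The lowest digit of that sum is their number, which gives their average.

### E. A Low-Complexity Rule

The median-of-means idea of [10] gives a weaker guarantee without coding. Each honest client runs the least-mean-squares (LMS) algorithm on its own data only and uploads raw entries of that estimate. For each entry, its output is the median of the last $W$ values it downloaded at even iterations, clipped to $[-1,1]$. Here $W$ is odd.

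**Proposition 1.** *Assume A1–A3, $pB\le1/8$ and $pK\ge17$. Suppose that the LMS estimates converge in the mean and that each entry has steady-state mean square error at most $v$. Under every attack,*
$$\limsup_{n\to\infty}\mathbb E\|\hat{\mathbf w}_{k,n}-\mathbf w\|^2\le D\Big(\frac{16v}{pK}+4e^{-W/32}\Big).$$

*Proof.* Call a slot good if it is clean and has at least $pK/2$ contributors. This has probability at least $1-pB-e^{-pK/8}\ge3/4$. By Hoeffding's inequality, at least $5W/8$ of the slots are good, except with probability $e^{-W/32}$.

In that case, at least $W/8$ good values are as far from $w[j]$ as the median is. The squared error of the median is then at most $8/W$ times the sum of the good squared errors. The local estimates are independent of one another and of the masks, so each good value has limiting mean square error at most $2v/(pK)$. In the exceptional case, clipping bounds the squared error by $4$. ∎

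For $p=1/(8B)$, the first term is $128\alpha$ times the single-client bound $Dv$. It does not depend on the attack power, and it tends to zero with the LMS stepsize.

## IV. A Worked Example

We report no simulations. Instead, we evaluate the theorems along a sequence of growing networks. Let
$$K=D^4,\qquad B=D^3,\qquad S=D^{3/2},\qquad N=D^9,$$
with $\sigma$ fixed and $D\to\infty$ through perfect squares. Then $\alpha=1/D$, and each iteration involves $\sqrt D$ attackers on average. Write $M=t\sqrt D$. By (3), $\lambda=(1+o(1))t$ whenever $M=o(D)$. The errors, in units of $\sigma^2/N$, are as follows.

| Sharing level | $\mathcal E_{\max}$ | $\mathcal E_{\rm avg}$ |
|---|---|---|
| $t\le0.69$ | $\Theta(D^{-2})$ | $\Theta(D^{-2})$ |
| fixed $t\ge0.70$ | $\Theta(1)$ | $D^{-1}$ up to logarithms, with broadcast |
| $t\to\infty$, $t\le\ln D$ | $(2+o(1))t$ | not determined |
| $t\ge11\ln D$, including $M=D$ | $\Theta(D)$ | $\Theta(D)$ |

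Moving from the first row to the second increases $M$ by less than two percent and multiplies the worst-client error by a factor of order $D^2$. Full sharing multiplies it by a factor of order $D^3$. No client algorithm avoids either loss.

## V. Discussion

The results confirm the central observation of [1] for attacks of unlimited power. With an averaging server and many attackers per iteration, partial sharing is necessary for any gain in order from collaboration. Under (4), enough of it removes the disadvantage of averaging up to a constant. By (3), the threshold lies at $p_e\approx\ln2/(\alpha S)$ when $\alpha S$ is large. Well beyond the threshold, and for small $p_e$, part 3 of Theorem 3 gives an error of about $2\sigma^2p_e\alpha S/N$.

The benefit is specific to an averaging server. A server free to process individual uploads could always discard entries itself. It is also essential that the server draws and enforces the masks. Selecting fewer clients is another way to increase $q$, and our upper bounds cover it.

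The analysis has several limitations.

- The lower bounds for $q<1/2$ require (5). They do not cover small systems such as the one simulated in [1], where $D=S=5$.
- We do not determine the error at $q=1/2$, or for horizons between part 4 of Theorem 3 and condition (4).
- Theorem 4 has a gap of $\ell^2$ and treats $q$ as a constant.
- The optimal schemes burden the clients. List decoding and the estimator in F2 take exponential time. Words have length growing with $pK$, and the vote strings of Theorem 4 require longer words still.

Only Proposition 1 has a client cost comparable to that of PSO-Fed.

## VI. Conclusion

We characterized what clients can learn through an averaging server under arbitrary model poisoning, for Gaussian linear regression in large networks with long horizons and a small Byzantine fraction. When more than half of the slots are clean, every honest client attains the rate of a trusted server with all raw data. When fewer than half are clean, a targeted client pays a term of order $\sigma^2\ln(1/q)/N$. Under the additional conditions of Theorem 4, the average client pays only $\sigma^2\alpha/N$ up to logarithms.

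## Appendix A: Words Recoverable From Their Average

Choose a prime $P\in(KQ,2KQ]$, and identify the pairs (client, symbol) with distinct nonzero labels $x\in\mathbb F_P$. Define
$$\omega(x)=\sum_{i=0}^{2m-1}(x^i\bmod P)\,(m^2P)^i .$$
This integer has $O(m\ln(KQ))$ bits.

Suppose that label sets $X$ and $X'$, of sizes $a,a'\in\{1,\dots,m\}$, have the same average word. Then $a'\sum_X\omega=a\sum_{X'}\omega$. No carries occur in base $m^2P$, so
$$a'\sum_{x\in X}x^i=a\sum_{x\in X'}x^i\quad\text{in }\mathbb F_P,\qquad 0\le i<2m .$$
The function $a'\mathbf 1_X-a\mathbf 1_{X'}$ is supported on at most $2m$ points. It vanishes because the corresponding Vandermonde matrix has full column rank. Since $a$ and $a'$ are nonzero modulo $P$, we get $X=X'$.

To decode, try each size $a\le m$. Read the power sums from $a$ times the average, and use Newton's identities to form the polynomial whose roots are the labels. Find its roots by trying all labels, and verify the average.

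## Appendix B: Proofs of F1–F3

*F1.* Let $\mathbf X$ be the $h\times D$ input matrix. Since $\mathbf R_k\succeq\mathbf I$, its least singular value is at least $\sqrt h-\sqrt D-t$ with probability at least $1-e^{-t^2/2}$ [18]. Given $\mathbf X$, the least-squares error is centered Gaussian with covariance $\sigma_k^2(\mathbf X^\top\mathbf X)^{-1}$. Except with probability $\delta$, this is at most $(1+\gamma)\sigma^2\mathbf I/h$. The client adds independent Gaussian noise to make up the difference.

*F2.* This is a standard directional-median argument, closely related to the analysis of the Tukey median in [19]. Take a $1/2$-net of the unit sphere with at most $5^D$ directions $\mathbf e$. For a table with rows $\mathbf a_k$, choose $\mathbf u$ to minimize
$$\max_{\mathbf e}\big|\mathbf e^\top\mathbf u-\operatorname{med}_k\mathbf e^\top\mathbf a_k\big| .$$
Comparison with $\mathbf w$ gives $\|\mathbf u-\mathbf w\|\le4\max_{\mathbf e}|\operatorname{med}_k\mathbf e^\top(\mathbf a_k-\mathbf w)|$.

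If one of these medians exceeds $sx+\zeta$, then at least $(1/2-\varepsilon)K$ of the independent standard normal variables $\mathbf e^\top(\mathbf v_k-\mathbf w)/s$ exceed $x$. For $C\varepsilon\le x\le4$, Hoeffding's inequality bounds the probability by $e^{-cKx^2}$. For $x\ge4$, it is at most $2^Ke^{-Kx^2/8}\le e^{-Kx^2/16}$. These events do not depend on the table. A union bound over directions and signs, followed by integration of the tail, proves F2.

*F3.* We use a continuous-time form of the progressive mixture method [20]. With an independent Brownian bridge, extend the observation to a process $\mathbf Y_t=t\mathbf w+s\mathbf W_t$ on $[0,1]$, where $\mathbf W$ is a standard Brownian motion. Let $\mathbf m_t$ be the posterior mean of the drift at time $t$ under the uniform prior on the candidates.

The mixture of the $L$ candidate laws has drift $\mathbf m_t$, and it dominates $1/L$ times each of them. Girsanov's formula gives, for every $i$,
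$$\frac1{2s^2}\int_0^1\mathbb E\|\mathbf m_t-\mathbf w\|^2dt=\mathrm{KL}(\text{true law}\,\|\,\text{mixture})\le\ln L+\frac{\|\mathbf u_i-\mathbf w\|^2}{2s^2}.$$
Output $\int_0^1\mathbf m_t\,dt$ and apply Jensen's inequality.

## Appendix C: Evaluation of the Lower Bounds

For $\varepsilon\le1/2$, let $\mathsf P_\pm$ be the laws of one client's $N$ samples under $\mathbf w_\pm=\pm\varepsilon\tau\mathbf e_1$. Their divergence is $2\varepsilon^2$, so their total variation distance is at most $\varepsilon$. Every vector $\mathbf u$ satisfies
$$\tfrac12\|\mathbf u-\mathbf w_+\|^2+\tfrac12\|\mathbf u-\mathbf w_-\|^2\ge\varepsilon^2\tau^2. \tag{9}$$

*1) One client and $L$ parameters.* With $\varepsilon=1/2$, (9) gives Bayes risk at least $\tau^2/8$ for two parameters. Theorem 2 also applies with $2$ in place of $L$, so this covers bounded $L$.

For large $L$ with $D>4\gamma^{-2}\ln L$, random sign vectors and a union bound give $L$ unit vectors with pairwise inner products at most $\gamma$. Scale them to have squared norm $\theta^2=2(1-\gamma)\tau^2\ln L$. This is at most one because $L\le N$. If $\pi$ is the posterior under the uniform prior, the Bayes risk is
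$$\tfrac12\,\mathbb E\sum_{i,j}\pi_i\pi_j\|\mathbf w^{(i)}-\mathbf w^{(j)}\|^2\ge(1-\gamma)\theta^2\big(1-\mathbb E\max_i\pi_i\big).$$
Let $\mathsf P_i$ be the data law under $\mathbf w^{(i)}$, and let $\mathsf P_0$ be the law under $\mathbf 0$. For every $t>0$,
$$\mathbb E\max_i\pi_i=\frac1L\int\max_i d\mathsf P_i\le\frac tL+\max_i\mathsf P_i\Big(\frac{d\mathsf P_i}{d\mathsf P_0}>t\Big).$$
Under $\mathsf P_i$, the log-likelihood ratio has mean $a=(1-\gamma)\ln L$ and variance $2a+2a^2/N\le4\ln L$. Take $t=L^{1-\gamma/2}$. By Chebyshev's inequality, the right side is at most $L^{-\gamma/2}+16/(\gamma^2\ln L)$, which is at most $\gamma$ for large $L$. The risk is then at least $2(1-\gamma)^3\tau^2\ln L$.

*2) The term $\alpha^2$.* We use the contamination coupling of [19]; see also [5]. Since $(1-\varepsilon)(1+\varepsilon)\le1$, there is a probability law $\Pi\ge(1-\varepsilon)\max\{\mathsf P_+,\mathsf P_-\}$.

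Give a client the same data, drawn from $\Pi$, under both hypotheses. Under hypothesis $\pm$, *mark* it with conditional probability $1-(1-\varepsilon)\,d\mathsf P_\pm/d\Pi$. It is then marked with probability $\varepsilon$, and its data have law $\mathsf P_\pm$ given that it is unmarked. Do this independently for different clients.

Marked clients are Byzantine and run the honest algorithm on their data. Equivalently, the marked set is drawn first and its members fabricate their data in advance. Conditionally on a marked set within the budget, this is an attack allowed by A3.

Apply this construction to all $K$ clients with $\varepsilon=\alpha/8$. All outputs are identical under the two hypotheses, whatever the server does. By Markov's inequality, with probability at least $1/2$ there are at most $B/2$ marks in total. Both attacks are then within the budget, and at least $K/2$ clients are honest under both hypotheses. By (9), $\mathcal E_{\rm avg}\ge\alpha^2\tau^2/256$.

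*3) The term $\alpha$ in Theorem 4.* Choose $\gamma=\gamma(\eta)$ with $2(1/2-\eta)^{1-2\gamma}\le1-\gamma$. Let $\mathcal V$ consist of $\lfloor\gamma B\rfloor$ clients, and let $\mathcal A$ consist of $B-|\mathcal V|$ others. By (5), $B$ is large, so $|\mathcal V|\ge\gamma B/2$.

Apply the marking construction within $\mathcal V$, with $\varepsilon=1/4$. There are never more than $B$ Byzantine clients. Let $\mathcal A$ run the attack of Theorem 2 for $\mathbf w_+$ and $\mathbf w_-$. On $\mathcal G$, the outputs of $\mathcal V$ are identical under the two hypotheses. Each member of $\mathcal V$ is unmarked under both with probability at least $1/2$, independently of $\mathcal G$. By (9),
$$\mathcal E_{\rm avg}\ge\Pr(\mathcal G)\,\frac{|\mathcal V|}{2K}\cdot\frac{\tau^2}{16}\ge c\alpha\tau^2 .$$
Together with the term $\tau^2D/K$ from Theorem 3, this proves the lower bound.
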